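\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Net}{\mathcal{N}}

\title{Ball Growth at Radius $\sqrt{\log n}$ and the Query Complexity of Graph Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How many distance queries does it take to confirm that a hidden graph equals a given connected, unweighted graph on $n$ vertices? For bounded degree, Kannan, Mathieu and Zhou showed that a greedy algorithm makes $n\,2^{O(\sqrt{\log n\log\log n})}$ queries. We show that if every ball of radius $\lceil\sqrt{\log n}\rceil$ has at most $B$ vertices, then it makes $nB^{O(1)}$ queries. This is $\tilde O(n)$ for every class of polynomial growth. The exponent $1/2$ in the radius is optimal: for each fixed $0<\eta<1/2$, there are graphs of maximum degree $4$ whose balls of radius $(\log n)^{1/2-\eta}$ have size linear in that radius, and which require $n\,2^{\Omega((\log n)^{\eta/2})}$ queries. For graphs of treewidth $w$ and maximum degree $\Delta$, we show that $O(\Delta^2w^{2/3}n\log n)$ queries suffice, and that greedy loses at most a further factor $O(\log n)$. The previous bound was linear in $w$. The term $n\log n$ is necessary even for trees. Our bounds for greedy verification also hold for reconstruction with a shortest path oracle.
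\end{abstract}

\section{Introduction}

How many distance measurements does it take to confirm that a map of a network is correct? The links on the map can be tested one at a time. The harder task is to rule out the quadratically many links that are not on the map. One long distance can rule out many of them, since any of them would have created a shortcut.

Beerliova et al.~\cite{Bee} and Erlebach et al.~\cite{Erl} studied this question for queries that return information about all vertices at once. Mathieu and Zhou~\cite{MZ} considered queries that return a single distance, and reconstructed bounded-degree graphs with $\tilde O(n^{3/2})$ of them. Buraczewski and Gawrychowski~\cite{BGaw} recently reduced this to $n^{4/3+o(1)}$. Reconstruction takes $\tilde O(n)$ queries for bounded-degree graphs that are chordal~\cite{KMZ,Rong} or have bounded treelength~\cite{BG2,KN}, and it requires $\Omega(n\log n)$ queries for trees~\cite{BG1}.

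The work closest to ours is that of Kannan, Mathieu and Zhou~\cite{KMZ}. Their main theorem says that a greedy algorithm verifies a graph of maximum degree $\Delta$ with
\[
n^{1+O\left(\sqrt{(\log\log n+\log\Delta)/\log n}\right)}
\]
queries, and with $O(\Delta(\Delta+w\log n)\,n\log^2n)$ queries if the treewidth is $w$. We know of no published improvement of either bound at this level of generality. We improve both.

\subsection{The Problem}

The hidden graph $G=(V,E)$ is connected and unweighted, and $|V|=n$. Given two vertices, a \emph{distance oracle} reports their distance in $G$, and a \emph{shortest path oracle} reports some shortest path between them. In \emph{verification}, we receive a connected graph $\hat G=(V,\hat E)$ and must decide whether $G=\hat G$. In \emph{reconstruction}, we receive only $V$ and must output $E$. We count queries. Logarithms are to base $2$, and $\tilde O$ hides powers of $\log n$.

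For bounded degree, the first bound of~\cite{KMZ} exceeds $n\,2^{\sqrt{\log n}}$, which resembles $n$ times the size of a ball of radius $\sqrt{\log n}$ in a binary tree. This suggests a question: \textbf{is the overhead controlled by the actual size of balls, and if so, at which radius?} We show that it is, and that the radius is $(\log n)^{1/2}$, up to a factor $(\log n)^{o(1)}$.

\begin{table}[t]
\centering
\caption{Queries made by greedy verification, for bounded degree.}
\begin{tabular}{|l|l|l|}
\hline
\emph{Assumption on $\hat G$} & \emph{Bound in~\cite{KMZ}} & \emph{This paper}\\
\hline
$\lceil\sqrt{\log n}\rceil$-balls of size $\le B$ & $n\,2^{O(\sqrt{\log n\log\log n})}$ & $nB^{O(1)}$\\
growth $O(r^d)$ & same & $O(n\log^{d/2+5}n)$\\
growth $2^{O(r^\alpha)}$, $0<\alpha\le1$ & same & $n\,2^{O((\log n)^{\alpha/2})}$\\
treewidth $w$ & $O(w\,n\log^3n)$ & $O(w^{2/3}n\log^2n)$\\
\hline
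\end{tabular}
\end{table}

\subsection{Our Results}

\subsubsection{Verification.}
The greedy algorithm is that of~\cite{KMZ}, recalled in Section~\ref{sec:greedy}. It is deterministic, runs in polynomial time, and uses none of the parameters below. Our upper bounds for verification assume nothing about the degrees or the structure of the hidden graph.

\begin{theorem}\label{thm:growth}
There is an absolute constant $c$ such that the following holds for every integer $r\ge3$ and every $0<\varepsilon\le1$. Suppose that each ball of radius $r$ in $\hat G$ has at most $B$ vertices, and that
\begin{equation}\label{eq:cond}
r\cdot\max(r,\log B)\ \ge\ \varepsilon^{-2}\log n .
\end{equation}
Then greedy verification makes $O(nB^{1+c\varepsilon}\log^4n)$ distance queries. In particular, if $r\ge\sqrt{\log n}$, it makes $nB^{O(1)}$ queries.
\end{theorem}

\begin{corollary}\label{cor}
Greedy verification makes
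\begin{enumerate}
\item[(a)] $O(n\log^{d/2+5}n)$ queries if, for a fixed $d$ and all $r\ge1$, balls of radius $r$ in $\hat G$ have $O(r^d)$ vertices;
\item[(b)] $n\,2^{O((\log n)^{\alpha/2})}$ queries if they have $2^{O(r^\alpha)}$ vertices, for a fixed $0<\alpha\le1$;
\item[(c)] $O(nB\log^4n)$ queries if balls of radius $\lceil\log n\rceil$ have at most $B$ vertices, where $B=2^{O(\sqrt{\log n})}$;
\item[(d)] $n\,2^{O(\sqrt{\log n\log\Delta})}$ queries if $\hat G$ has maximum degree $\Delta\ge2$.
\end{enumerate}
\end{corollary}

Part (d) shows that Theorem~\ref{thm:growth} contains the first bound of~\cite{KMZ}.

As in~\cite{KMZ}, the proof splits the graph recursively into enlarged Voronoi cells. There, each level of the recursion multiplies the cost by the overlap of the cells. We instead let each vertex spread one unit of weight over the nearby cells, with weights that decay at a rate $\beta$ of order $(\log B)/r$. A level then costs a factor $\cosh^2\beta$, which is $1+O(\beta^2)$ for small $\beta$. This square is what lets radius $\sqrt{\log n}$ pay for $\log n$ levels.

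The weights are those of the exponential mechanism~\cite{MT} and are related to exponential shifts~\cite{MPX}. Second-order accounting of this kind is familiar from composition in differential privacy~\cite{DRV} and from the use of Hellinger distance in parallel repetition~\cite{BHH}. See Section~\ref{sec:growth}.

\begin{theorem}\label{thm:tw}
If $\hat G$ has maximum degree $\Delta$ and treewidth at most $w$, then it can be verified by a non-adaptive set of
\[
O\big(\Delta\cdot\min(w,\ \Delta w^{2/3})\cdot n\log n\big)
\]
distance queries. Greedy verification makes at most $O(\log n)$ times this bound.
\end{theorem}

The algorithm in~\cite{KMZ} queries each vertex against the entire neighborhood of a separator. The point of Theorem~\ref{thm:tw} is that each vertex needs only a small part of it. We do not claim that the non-adaptive set can be found in polynomial time. See Section~\ref{sec:tw}.

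\subsubsection{Reconstruction.}

\begin{theorem}\label{thm:rec}
If the hidden graph $G$ satisfies the hypotheses placed on $\hat G$ in Theorem~\ref{thm:growth}, Corollary~\ref{cor} or Theorem~\ref{thm:tw}, then the greedy reconstruction algorithm of~\cite{KMZ} finds $G$ using a shortest path oracle, within the corresponding bound for greedy verification.
\end{theorem}

\subsubsection{Lower bounds.}
The next two theorems hold for either oracle, and for randomized algorithms with error probability at most $1/3$.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c'$ such that, for all integers $J\ge c'$ and $1\le g\le2^J$, there is a graph $\hat G$ of maximum degree $4$ with $\log n=\Theta(g^2J^4)$ and the following properties:
\begin{enumerate}
\item[(i)] vertices of degree greater than $2$ are at pairwise distance at least $g$;
\item[(ii)] each ball of radius $\lceil\log n\rceil$ has $O(2^J\log n)$ vertices;
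\item[(iii)] verifying $\hat G$ requires $n\,2^J/\log^{c'}n$ queries.
\end{enumerate}
\end{theorem}

This makes Theorem~\ref{thm:growth} sharp in two respects.

\emph{The radius.} Fix $0<\eta<1/2$ and take $g=\lceil J^{1/\eta-2}\rceil$. Then $g=\Theta((\log n)^{1/2-\eta})$, and by (i), balls of radius $O(g)$ have $O(g)$ vertices. Yet $n\,2^{\Omega((\log n)^{\eta/2})}$ queries are required. So no bound of the form $\tilde O(nB^{O(1)})$ holds at radius $(\log n)^{1/2-\eta}$.

\emph{The dependence on $B$.} By (ii) and (iii), Corollary~\ref{cor}(c) is tight on these graphs up to powers of $\log n$. As $g$ varies, $\log B$ ranges from $\Theta(\log\log n)$ to $\Theta((\log n)^{1/4})$.

\begin{theorem}\label{thm:tree}
There are arbitrarily large trees of maximum degree $3$ whose verification requires $\Omega(n\log n)$ queries.
\end{theorem}

Three questions remain open here. In the worst case over all bounded-degree graphs, Corollary~\ref{cor}(d) removes the $\log\log n$ from the bound of~\cite{KMZ}, but we do not lower the exponent $\sqrt{\log n}$. Theorem~\ref{thm:lb} restricts growth only up to radius $\lceil\log n\rceil$, so it does not show that Corollary~\ref{cor}(a) is tight. Finally, we do not know the best power of $w$ in Theorem~\ref{thm:tw}.

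\section{Notation and Preliminaries}

Throughout, $\delta$ is the metric of the \emph{known} graph $\hat G$. We write $\delta(Y,v)=\min_{y\in Y}\delta(y,v)$ and $N_r(v)=\{u:\delta(u,v)\le r\}$. Also $N(v)=N_1(v)$ and $N(S)=\bigcup_{v\in S}N(v)$.

A pair $(u,v)$ \emph{certifies} a non-edge $\{a,b\}$ of $\hat G$ if, for one of the two orderings of $a$ and $b$,
\[
\delta(u,a)+1+\delta(b,v)<\delta(u,v).
\]
This holds exactly when adding the edge $\{a,b\}$ would decrease the distance between $u$ and $v$. Hence, if $\hat E\subseteq E$ and the oracle confirms the value $\delta(u,v)$, then no pair certified by $(u,v)$ is an edge of $G$. Our upper bounds use only one special case:
\begin{equation}\label{eq:one}
(y,b)\text{ certifies }\{a,b\}\quad\text{if}\quad\delta(y,b)\ge\delta(y,a)+2 .
\end{equation}

We choose Voronoi centers using a theorem on committee selection. It replaces the sampling procedure of Thorup and Zwick~\cite{TZ} used in~\cite{KMZ}, and saves a logarithmic factor.

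\begin{lemma}[{\cite[Theorem 1]{JMW}, unit weights}]\label{lem:jmw}
Let $U$ be a non-empty finite set of voters. Suppose each voter has a weak order on the subsets of a finite set of candidates, and never prefers a set to one of its supersets. For every integer $K\ge1$, there is a set $Y$ of at most $K$ candidates such that, for each candidate $x$, fewer than $32|U|/K$ voters strictly prefer $\{x\}$ to $Y$.
\end{lemma}

\begin{lemma}\label{lem:cells}
For every non-empty $U\subseteq V$ and real $s\ge1$, there is a non-empty $Y\subseteq V$ with $|Y|\le33s$ such that, for all $y\in V$ and integers $r\ge1$,
\[
|\{v\in U:\delta(y,v)<\delta(Y,v)+r\}|\ \le\ |N_{r-1}(y)|+|N_r(y)\setminus N_{r-1}(y)|\cdot\frac{|U|}{s}.
\]
The inequality remains true if $Y$ is enlarged.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:jmw} with candidates $V$ and $K=\lceil32s\rceil$. Voter $v$ prefers sets that are closer to $v$, and the empty set is at distance $\infty$. Then $Y\neq\emptyset$, and each $x\in V$ satisfies $\delta(x,v)<\delta(Y,v)$ for fewer than $|U|/s$ vertices $v\in U$.

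Now suppose $\delta(y,v)<\delta(Y,v)+r$ and $v\notin N_{r-1}(y)$. Let $x$ be the vertex at distance $r$ from $y$ on a shortest path to $v$. Then $\delta(x,v)<\delta(Y,v)$. Summing over the possible $x$ gives the bound. Enlarging $Y$ only shrinks the set on the left. \qed
\end{proof}

\begin{lemma}[{\cite[Lemma 7.19]{Cyg}}]\label{lem:sep}
If $\hat G$ has treewidth at most $w$ and $U\subseteq V$, then there is a set $S$ of at most $w+1$ vertices such that each component of $\hat G-S$ contains at most $|U|/2$ vertices of $U$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:growth}}\label{sec:growth}

\subsection{Greedy Algorithm}\label{sec:greedy}

The algorithm of~\cite{KMZ} first queries all edges of $\hat G$. It then repeatedly queries a pair that certifies the most non-edges not yet certified. It rejects if an answer differs from $\delta$, and accepts once all non-edges are certified.

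A \emph{fractional certificate} assigns non-negative weights to pairs so that each non-edge is certified by pairs of total weight at least $1$. Let $\OPT^*(\hat G)$ be the least total weight of a fractional certificate. The following is the usual analysis of greedy set cover.

\begin{lemma}\label{lem:greedy}
Greedy verification makes at most $|\hat E|+2\,\OPT^*(\hat G)\ln n+1$ queries.
\end{lemma}

\begin{proof}
Let $R$ be the set of non-edges not yet certified. Averaging over an optimal fractional certificate, some pair certifies at least $|R|/\OPT^*(\hat G)$ members of $R$. So each step multiplies $|R|$ by at most $1-1/\OPT^*(\hat G)$, and initially $|R|<n^2$. \qed
\end{proof}

If $B\ge n$, Theorem~\ref{thm:growth} is trivial, since no pair is queried twice. So assume $B<n$. Connectivity then gives $B\ge r+1\ge4$, and~\eqref{eq:cond} gives
\begin{equation}\label{eq:Blog}
B^2\ge\log n .
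\end{equation}
Since $|\hat E|\le nB$, it suffices to show that $\OPT^*(\hat G)=O(nB^{1+c\varepsilon}\log^3n)$. The last sentence of the theorem then follows from~\eqref{eq:Blog}, with $\varepsilon=1$.

\subsection{A Weighted Tree of Cells}

Set
\[
\kappa=\max(2,B^\varepsilon),\quad s=\kappa B,\quad p=33s,\quad k=\lceil\log_\kappa n\rceil,\quad\beta=\frac{\ln(2kp)}{r-2}.
\]
We build a rooted tree. Each node $C$ has a \emph{cell} $U_C\subseteq V$ and a set $Y_C$ of at most $p$ \emph{centers}. The cell of the root is $V$.
\begin{itemize}
\item If $|U_C|\le s$, then $C$ is a leaf and $Y_C=U_C$.
\item Otherwise $Y_C$ is given by Lemma~\ref{lem:cells} for $U_C$ and $s$. For each $y\in Y_C$, the node $C$ has a child $C_y$ with cell
\[
U_{C_y}=\{v\in U_C:\delta(y,v)<\delta(Y_C,v)+r\}.
\]
\end{itemize}
By Lemma~\ref{lem:cells}, $|U_{C_y}|\le B|U_C|/s=|U_C|/\kappa$. A cell at depth $k-1$ thus has at most $\kappa\le s$ vertices, so all nodes have depth less than $k$.

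Each vertex $v$ gives each node $C$ a weight $\mu_v(C)$. The root has weight $1$. For an internal node $C$ and $y\in Y_C$, let
\[
\pi^C_v(y)=\frac{e^{-\beta\delta(y,v)}}{\sum_{y'\in Y_C}e^{-\beta\delta(y',v)}},
\qquad
\mu_v(C_y)=\begin{cases}\mu_v(C)\,\pi^C_v(y)&\text{if }v\in U_{C_y},\\0&\text{otherwise.}\end{cases}
\]
At each depth, the weights given by $v$ sum to at most $1$.

Say that $C$ \emph{resolves} $\{a,b\}$ if $|\delta(y,a)-\delta(y,b)|\ge2$ for some $y\in Y_C$. The next lemma says that an unresolved pair spreads its weights in nearly the same way. Let
\[
\theta=\frac{1-1/(2k)}{\cosh\beta}.
\]

\begin{lemma}\label{lem:aff}
If an internal node $C$ does not resolve $\{a,b\}$, then
\[
\sum_{y\in Y_C}\sqrt{\mu_a(C_y)\mu_b(C_y)}\ \ge\ \theta\sqrt{\mu_a(C)\mu_b(C)}.
\]
\end{lemma}

\begin{proof}
We may assume $a,b\in U_C$, as otherwise the right side is zero. Write $\pi_a,\pi_b$ for $\pi^C_a,\pi^C_b$. Their numerators differ by a factor of at most $e^\beta$, and so do their denominators. Hence $z=\sqrt{\pi_a(y)/\pi_b(y)}$ lies in $[e^{-\beta},e^\beta]$, and
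\begin{equation}\label{eq:cosh}
\frac{\pi_a(y)+\pi_b(y)}2=\frac{z+z^{-1}}2\sqrt{\pi_a(y)\pi_b(y)}\le\cosh\beta\cdot\sqrt{\pi_a(y)\pi_b(y)}.
\end{equation}

Suppose that $U_{C_y}$ misses one of the two vertices, say $a$. Then $\delta(y,a)-\delta(Y_C,a)\ge r$. Since $C$ does not resolve the pair, $\delta(y,b)-\delta(Y_C,b)\ge r-2$. So both $\pi_a(y)$ and $\pi_b(y)$ are at most $e^{-\beta(r-2)}=1/(2kp)$.

The left side of~\eqref{eq:cosh} sums to $1$ over all $y$. It therefore sums to at least $1-1/(2k)$ over those $y$ with $a,b\in U_{C_y}$. Sum~\eqref{eq:cosh} over these $y$ and multiply by $\sqrt{\mu_a(C)\mu_b(C)}$. \qed
\end{proof}

\subsection{Bounding $\OPT^*$}

Give the pair $(y,v)$ the weight
\[
x(y,v)=4k^2\theta^{-2k}\sum_{C:\ y\in Y_C}\mu_v(C).
\]

\begin{lemma}\label{lem:frac}
The weights $x$ form a fractional certificate of total weight at most $4k^3p\,\theta^{-2k}n$.
\end{lemma}

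\begin{proof}
The total weight is as claimed because there are at most $k$ depths and each node has at most $p$ centers.

Fix a non-edge $\{a,b\}$. Let $A_i$ be the sum of $\sqrt{\mu_a(C)\mu_b(C)}$ over the nodes $C$ of depth $i$. Let $R_i$ be the part of this sum that comes from nodes resolving $\{a,b\}$. A leaf with a non-zero term has $a$ among its centers, so it resolves the pair. Lemma~\ref{lem:aff} therefore gives $A_{i+1}\ge\theta(A_i-R_i)$. Since $A_0=1$ and $A_k=0$, telescoping yields
\[
\sum_{i<k}\theta^{-i}R_i\ge1 .
\]
Thus $R_i\ge\theta^k/k$ for some $i$.

Let $\mathcal R$ be the set of nodes of depth $i$ that have a center $y$ with $\delta(y,b)\ge\delta(y,a)+2$. After exchanging $a$ and $b$ if necessary, these nodes contribute at least half of $R_i$. By the Cauchy--Schwarz inequality,
\[
\frac{\theta^{2k}}{4k^2}\le\Big(\sum_{C\in\mathcal R}\mu_a(C)\Big)\Big(\sum_{C\in\mathcal R}\mu_b(C)\Big)\le\sum_{C\in\mathcal R}\mu_b(C).
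\]
By~\eqref{eq:one}, each $C\in\mathcal R$ has a center $y$ such that $(y,b)$ certifies $\{a,b\}$. So these pairs have total weight at least $1$. \qed
\end{proof}

It remains to estimate the total weight. Since $\kappa\le B<n$,
\[
k\le2\log n\qquad\text{and}\qquad k\le\frac{2\log n}{\varepsilon\log B}.
\]
By~\eqref{eq:Blog}, $2kp\le132B^4$, so $\beta=O((\log B)/r)$. Using~\eqref{eq:cond},
\[
\ln\cosh\beta\le\min(\beta,\beta^2)=O\Big(\frac{\log^2B}{r\max(r,\log B)}\Big)=O\Big(\frac{\varepsilon^2\log^2B}{\log n}\Big).
\]
Hence $\theta^{-2k}\le4(\cosh\beta)^{2k}\le4B^{O(\varepsilon)}$. Finally $p\le66B^{1+\varepsilon}$, so Lemma~\ref{lem:frac} gives $\OPT^*(\hat G)=O(nB^{1+O(\varepsilon)}\log^3n)$. This proves Theorem~\ref{thm:growth}.

\medskip
Corollary~\ref{cor} follows, for large $n$, from these choices of parameters:
\begin{enumerate}
\item[(a)] $r=\lceil\sqrt{\log n}\,\log\log n\rceil$ and $\varepsilon=1/\log\log n$;
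\item[(b)] $r=\lceil\sqrt{\log n}\rceil$ and $\varepsilon=1$;
\item[(c)] $r=\lceil\log n\rceil$ and $\varepsilon=1/\sqrt{\log n}$;
\item[(d)] $r=3\lceil\sqrt{\log n/\log\Delta}\rceil$, $B=\Delta^{r+1}$ and $\varepsilon=1$.
\end{enumerate}
In (a) and (c), the factor $B^{c\varepsilon}$ is bounded.

\section{Proof of Theorem~\ref{thm:tw}}\label{sec:tw}

Let $M=\Delta\min(w,\Delta w^{2/3})$. Say that $S$ \emph{separates} $a$ and $b$ if every path between them in $\hat G$ meets $S$, possibly at an endpoint.

\begin{lemma}\label{lem:cross}
Let $S,U\subseteq V$ be non-empty, with $|S|\le2w$. There is a set of $O(M|U|)$ pairs that certifies every non-edge $\{a,b\}\subseteq U$ separated by $S$.
\end{lemma}

The theorem follows by recursion. Start with $U=V$. If $|U|\ge2$, choose $S$ by Lemma~\ref{lem:sep}, apply Lemma~\ref{lem:cross}, and recurse on the intersection of $U$ with each component of $\hat G-S$. Two vertices of $U$ either stay together in a recursive call or are separated by $S$. The recursion has depth $O(\log n)$, and the sets at each depth are disjoint. So $O(Mn\log n)$ pairs certify all non-edges. Adding the edges of $\hat G$ gives the non-adaptive set, and Lemma~\ref{lem:greedy} gives the bound for greedy.

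We now prove Lemma~\ref{lem:cross}.

\subsection{The Queries}

Let $Y\subseteq V$ be a non-empty set, chosen below, and let $Z=Y\cup N(S)$. For $z\in Z$ and $v\in U$, define
\begin{align*}
D(z)&=\{x\in V:\delta(z,x)\le\delta(Y,x)+1\},\\
L(v)&=Y\cup\bigcup\{N(D(z)\cap S):z\in Z,\ v\in D(z)\}.
\end{align*}
Note that $L(v)\subseteq Z$. We use the pairs $(z,v)$ with $v\in U$ and $z\in L(v)$.

Suppose that $S$ separates a non-edge $\{a,b\}\subseteq U$ that none of these pairs certifies. Let
\[
\rho=\min\big(\delta(L(a),b),\ \delta(L(b),a)\big).
\]
By symmetry, assume $\rho=\delta(z,b)$ with $z\in L(a)$. Since $(z,a)$ does not certify the pair, \eqref{eq:one} gives $\delta(z,a)\le\rho+1$. It follows that $\rho\ge1$, as otherwise $z=b$ would be adjacent to $a$. Both lists contain $Y$, so $\rho$ is at most $\delta(Y,a)$ and at most $\delta(Y,b)$. Hence $a,b\in D(z)$.

If $v\in D(z)$, then every vertex $x$ on a shortest path from $z$ to $v$ is in $D(z)$, because
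\[
\delta(z,x)=\delta(z,v)-\delta(x,v)\le\delta(Y,v)+1-\delta(x,v)\le\delta(Y,x)+1 .
\]
Fix shortest paths from $z$ to $a$ and from $z$ to $b$. Their union connects $a$ to $b$, so it meets $S$. Any $x\in S$ on these paths lies in $D(z)$, and therefore $N(x)\subseteq L(a)\cap L(b)$.

\emph{Case 1:} the path to $b$ contains some $x\in S$. Then $\delta(x,b)\le\rho$. As $\rho\ge1$, the set $N(x)$ contains a vertex within distance $\rho-1$ of $b$.

\emph{Case 2:} the path to $b$ avoids $S$. Then the path to $a$ contains some $x\in S$ with $x\ne z$, so $\delta(x,a)\le\rho$. Now $N(x)$ contains a vertex within distance $\rho-1$ of $a$.

Both cases contradict the definition of $\rho$. So the pairs certify every non-edge in $U$ separated by $S$, for any choice of $Y$.

\subsection{Counting the Queries}

If $w\le\Delta^3$, let $Y$ be a single vertex. Each list then has size at most $|Z|=O(\Delta w)=O(M)$.

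Otherwise let $s=M=\Delta^2w^{2/3}$, so that $s<\Delta w$. If $|U|\le s$, use all pairs in $U$ instead. If $|U|>s$, let $Y$ be the union of the sets given by Lemma~\ref{lem:cells} for $(S,s)$ and for $(U,s)$. Then $|Y|\le66s$ and $|Z|=O(\Delta w)$. With $r=2$, that lemma gives
\begin{align*}
|D(z)\cap S|&\le\Delta+1+2\Delta^2w/s=O(w^{1/3}),\\
|D(z)\cap U|&\le\Delta+1+\Delta^2|U|/s=O(|U|/w^{2/3}).
\end{align*}
The number of pairs is therefore at most
\[
|Y||U|+\sum_{z\in Z}|D(z)\cap U|\cdot(\Delta+1)|D(z)\cap S|=O(\Delta^2w^{2/3}|U|).
\]
This proves Lemma~\ref{lem:cross}.

\section{Proof of Theorem~\ref{thm:rec}}

The reduction is that of~\cite{KMZ}, applied to fractional certificates. The algorithm maintains a connected spanning subgraph $X$ of $G$, initially the union of $n-1$ shortest paths from one vertex. It also maintains the set $R$ of non-edges of $X$ that have not been ruled out.

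While $R\ne\emptyset$, it queries a pair that certifies, in $X$, the most members of $R$. If the returned path has the length predicted by $X$, those members are non-edges of $G$ and are removed from $R$. Otherwise the path contains an edge outside $X$, which is moved from $R$ to $X$. At the end, $X=G$.

The second outcome occurs at most $|E|$ times. Let $f$ be the maximum of $\OPT^*(X)$ over all connected spanning subgraphs $X$ of $G$. As in Lemma~\ref{lem:greedy}, the first outcome occurs at most $2f\ln n+1$ times. Passing to a subgraph does not increase ball sizes, degrees or treewidth. So the bounds on $\OPT^*$ from Sections~\ref{sec:growth} and~\ref{sec:tw} apply to $f$, which proves the theorem.

\section{Lower Bounds}

\begin{lemma}\label{lem:yao}
Let $e$ be a random non-edge of $\hat G$, and suppose that each fixed pair certifies $e$ with probability at most $\gamma$. With either oracle, every verification algorithm with error at most $1/3$ makes at least $1/(3\gamma)$ queries in expectation when $G=\hat G$.
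\end{lemma}

\begin{proof}
On a pair that does not certify $e$, the oracle for $\hat G+e$ may give the same answer as the oracle for $\hat G$. Run the algorithm on both graphs with the same coins. The outputs differ with probability at least $1/3$, and they can differ only if the run on $\hat G$ queries a pair certifying $e$. That run is independent of $e$, so this event has probability at most $\gamma$ times its expected number of queries. \qed
\end{proof}

\subsection{Lower Bound for Trees}

We prove Theorem~\ref{thm:tree}. Take a complete binary tree with $2^{4t}$ leaves, and subdivide once each edge in the lowest $t$ levels. Then $n=\Theta(2^{4t})$. Let $H(x)$ be the distance from $x$ down to the leaves. An original node of \emph{level} $i$ has $2^i$ leaves below it and has $H=i+\min(i,t)$.

Choose $j$ uniformly from $\{2t,\dots,4t\}$. Let $e$ be uniform among the $2^{4t+j-2}$ pairs of leaves whose lowest common ancestor has level $j$.

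Suppose that leaves $a,b$ satisfy $\delta(u,a)+\delta(b,v)+2\le\delta(u,v)$. Let $u'$ and $v'$ be the vertices of the $u$--$v$ path nearest to $a$ and to $b$. Then
\[
H(u')+H(v')+2\le\delta(u',a)+\delta(b,v')+2\le\delta(u',v').
\]
So neither of $u',v'$ is an ancestor of the other, and they lie on opposite sides of the top vertex $z$ of the path. It follows that $a$ is below $u'$, that $b$ is below $v'$, and that $z$ is the lowest common ancestor of $a$ and $b$. Thus $(u,v)$ certifies pairs for only one value of $j$. Since $\delta(u',v')=2H(z)-H(u')-H(v')$, we also get $H(u')+H(v')<j+t$.

If $u'$ or $v'$ is a subdivision vertex, replace it by its child. This preserves the last inequality and the set of leaves below it. On each side there is at most one choice per level. So $(u,v)$ certifies at most $\sum2^{i+i'}$ such pairs, where the sum is over
\[
i+\min(i,t)+i'+\min(i',t)<j+t .
\]
The terms with $i,i'\ge t$ have $i+i'<j-t$ and sum to $O(t2^{j-t})$. Those with $i<t\le i'$ have $i+i'<j-i$ and sum to $O(2^j)$, as do the symmetric ones. The rest sum to at most $4^t\le2^j$. So $(u,v)$ certifies $e$ with probability $O(1/(t2^{4t}))$, and Lemma~\ref{lem:yao} applies.

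\subsection{Lower Bound for Graphs of Slow Local Growth}

We prove Theorem~\ref{thm:lb}. The random non-edge will be one step of a random walk on a set of \emph{types}. We arrange that, from the viewpoint of any fixed vertex, a step rarely decreases the distance by $2$ or more.

The graph reveals the type about $J$ bits at a time. Each time, it reveals bits that the walk needs $m$ steps to change. Keeping such bits fixed costs the walk a factor $1-\Theta(1/m^2)$ per step, so about $m^2J$ rounds are needed. This square matches the one in Section~\ref{sec:growth}.

Set
\[
q=2^J,\qquad t=g(J+1),\qquad m=2t+1,\qquad k=18m^2J,\qquad L=(gJ)^5 .
\]
A \emph{stretched} tree is a complete binary tree in which each edge is replaced by a path of length $L$.

\subsubsection{The types.}
Consider the following walk on states $(i,x,y)\in\{-m,\dots,m\}\times[q]\times[q]$. It tries to add $+1$ or $-1$ to $i$, each with probability $1/2$. If $i$ would fall below $-m$, it resamples $x$ uniformly instead. If $i$ would exceed $m$, it resamples $y$ uniformly instead. The transition matrix $Q$ is symmetric, and its entries are at most $1/2$.

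There are $2q$ \emph{frames}. For $\xi\in[q]$, the frame $F=\{x=\xi\}$ carries the function $h_F=\max(0,-i)$, and the frame $F=\{y=\xi\}$ carries $h_F=\max(0,i)$. They have four properties.
\begin{enumerate}
\item[(F1)] Each state lies in a frame $F$ in which it has $h_F=0$.
\item[(F2)] A step within $F$ changes $h_F$ by at most $1$. A step can leave $F$ only from a state with $h_F=m$.
\item[(F3)] From a state outside $F$, a step enters $F$ with probability at most $1/q$.
\item[(F4)] The submatrix $Q_F$ indexed by $F$ has norm at most $1-1/(18m^2)$.
\end{enumerate}
The first three are immediate. For (F4), by symmetry take $F=\{x=\xi\}$. Let
\[
\phi(i)=18m^2-(m+\tfrac12-i)^2 .
\]
For $|i|\le m+1$ we have $9m^2\le\phi(i)\le18m^2$. Moreover $\phi(m+1)=\phi(m)$ and $\phi(-m)/q\le\phi(-m-1)$. So, at every state of $F$,
\[
Q_F\phi\le\frac{\phi(i-1)+\phi(i+1)}2=\phi(i)-1\le\Big(1-\frac1{18m^2}\Big)\phi(i).
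\]
As $Q_F$ is symmetric and non-negative and $\phi$ is positive, (F4) follows.

A \emph{type} is a $k$-tuple of states. Let $\Sigma$ be the set of types and let $P=Q^{\otimes k}$. Write $P(b,U)=\sum_{a\in U}P(b,a)$. The matrix $P$ is symmetric, with entries at most $2^{-k}\le1/q$. Since $g\le2^J$, we have $\log|\Sigma|=\Theta(g^2J^4)$.

A \emph{$j$-box} is a subset of $\Sigma$ obtained by restricting each of the first $j$ coordinates to a frame. By (F3), every box $U$ satisfies
\begin{equation}\label{eq:box}
P(b,U)\le1/q\qquad\text{for all }b\notin U .
\end{equation}
By (F4), the submatrix of $P$ indexed by a $k$-box has norm at most $e^{-J}\le1/q$.

For functions $f\le f'$ from $\Sigma$ to $\mathbb Z\cup\{\infty\}$, define the \emph{defect}
\[
\df(f,f')=\max_{b\in\Sigma}P\big(b,\{a:f(a)<\infty,\ f(a)+2\le f'(b)\}\big),
\]
and let $\df(f)=\df(f,f)$. Three facts follow directly from the definition:
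\begin{itemize}
\item adding a constant to $f$ does not change $\df(f)$;
\item $\df(\min(f_1,f_2))\le\df(f_1)+\df(f_2)$;
\item if $f\le f''\le f'$, then $\df(f'')\le\df(f,f')$.
\end{itemize}
Let $0_U$ be the function equal to $0$ on $U$ and $\infty$ elsewhere.

\subsubsection{The network.}
A \emph{network} is a connected graph with a root $o$ and some vertices called \emph{ports}. Each port $z$ has a type and an integer cost $c(z)$. Each vertex $u$ defines the function
\[
f_u(a)=\min\{\mathrm{dist}(u,z)+c(z):z\text{ is a port of type }a\},
\]
where an empty minimum is $\infty$. We say that the network \emph{realizes} $f_o$.

\begin{lemma}\label{lem:net}
There is a network $\Net$ that realizes the zero function and has $\df(f_u)\le2T/q$ for all $u$, where $T=(gJ)^{O(1)}$. It has $2^{O(g^2J^4)}$ vertices. Its diameter and the absolute values of its costs are $(gJ)^{O(1)}$.
\end{lemma}

\begin{proof}
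We use two gadgets. Each is placed on top of networks that have already been built.

\emph{The lowering gadget.} Suppose that $f\le f'$, that $\df(f,f')\le2/q$, and that a network with root $o'$ realizes $f'$. Take two stretched trees with $2^{\lceil\log|\Sigma|\rceil}$ leaves, and glue them leaf to leaf. Let $\ell$ be the distance from either root to the leaves. One root is the new root $o$, and the other is identified with $o'$. Subtract $2\ell$ from all old costs. For each $a$ with $f(a)<\infty$, make a separate leaf $z_a$ a port of type $a$ and cost $f(a)-\ell$.

The new network realizes $\min(f,f')=f$. For $u$ in the gadget, $\mathrm{dist}(u,o')\le\mathrm{dist}(u,z_a)+\ell$. Hence
\[
f\ \le\ f_u-\mathrm{dist}(u,o')+2\ell\ \le\ f',
\]
and so $\df(f_u)\le2/q$.

\emph{The splitting gadget.} Let $U$ be a $j$-box with $j<k$. For each frame $F$, let $U_F\subseteq U$ be the $(j+1)$-box whose last frame is $F$. View $h_F$ as a function on $U_F$, through coordinate $j+1$, and extend it by $\infty$. Suppose that each $h_F$ is realized by a network with root $o_F$. Take a complete binary tree whose $2q$ leaves are the $o_F$, and replace each edge by a path of length $g$. Its root is the new root, at distance $t$ from the leaves. Subtract $t$ from all costs.

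By (F1), the new network realizes $0_U$. For $u$ in the gadget,
\[
f_u=\min_F\big(\mathrm{dist}(u,o_F)-t+h_F\big).
\]
This is at most $t$ on $U$, again by (F1), and it is $\infty$ outside $U$. Let $a,b\in U$ with $P(b,a)>0$, and let $F$ attain the minimum at $a$. Then $h_F(a)\le f_u(a)+t\le2t<m$. By (F2), $b\in U_F$ and $h_F(b)\le h_F(a)+1$, so $f_u(b)\le f_u(a)+1$. Together with~\eqref{eq:box}, this gives $\df(f_u)\le1/q$.

\emph{The recursion.} We realize $0_U$ for every $j$-box $U$, by downward induction on $j$.

For $j=k$, let $U_0=U$ and $U_{i+1}=\{b\in U_i:P(b,U_i)>2/q\}$. The norm bound gives $\sum_{b\in U_i}P(b,U_i)\le|U_i|/q$, so $|U_{i+1}|\le|U_i|/2$. Every $b\notin U_{i+1}$ has $P(b,U_i)\le2/q$, either by~\eqref{eq:box} or because $b$ was removed at some step. Therefore $\df(0_{U_i},0_{U_{i+1}})\le2/q$. A single vertex without ports realizes $0_\emptyset$. So at most $\log|\Sigma|+1$ lowering gadgets realize $0_U$.

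For $j<k$ and a frame $F$, let $f^{(i)}=\max(h_F,i)$ for $0\le i\le m$. The function $f^{(m)}=m+0_{U_F}$ is realized by induction, after shifting costs. By (F2) and~\eqref{eq:box}, $\df(f^{(i)},f^{(i+1)})\le1/q$. So $m$ lowering gadgets realize $f^{(0)}=h_F$. One splitting gadget then realizes $0_U$.

\emph{The bounds.} Let $\Net$ be the network for the $0$-box $\Sigma$. Gadgets are nested to depth at most $T=k(m+1)+\log|\Sigma|+1$. When a gadget is placed on a network with root $o'$, that root becomes a cut vertex. For a vertex $u$ of the old network, the new $f_u$ is thus the minimum of two functions: the old $f_u$, shifted by a constant, and $\mathrm{dist}(u,o')$ plus the new $f_{o'}$. Since $o'$ belongs to the gadget, the defect grows by at most $2/q$. Hence all defects are at most $2T/q$.

There are at most $(2q)^kT$ gadgets, each with $O(L|\Sigma|)$ vertices. Each level of nesting changes the diameter and the costs by $O(L\log|\Sigma|)$. The remaining bounds follow. \qed
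\end{proof}

\subsubsection{The graph.}
Take a copy $\Net_a$ of $\Net$, with root $o_a$, for every type $a$. At each port of $\Net_a$ whose type is not $a$, attach a \emph{fan}: a stretched tree rooted at that port, with $2^{\lceil\log|\Net|\rceil}$ leaves. Choose an integer $D=(gJ)^{O(1)}$ that bounds the diameter of $\Net$, the absolute values of the costs, and the distance from a port to the leaves of its fan. Then $D\ge L$ and $|f_u|\le2D$. Let $\Lambda=20D$.

For each two distinct types $a,b$, each port $z\in\Net_a$ of type $b$, and each port $z'\in\Net_b$ of type $a$, join unused leaves of the two fans by a path called a \emph{bridge}. Choose its length so that the route from $z$ to $z'$ through it has length $\Lambda+c(z)+c(z')$. Every bridge has length at least $16D$. Call the resulting graph $G_1$.

Let $W$ be the least power of two with $W\ge|V(G_1)|$. At each $o_a$, attach a stretched tree with $W$ leaves. The graph built so far is the \emph{core}. Let $\Pi$ be its diameter, which is $(gJ)^{O(1)}$. Finally, attach a pendant path of length $\Pi$ to each of these $W|\Sigma|$ leaves. The far end of a pendant path below $o_a$ is a \emph{terminal} of type $a$. This completes $\hat G$.

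There are $n_0=W|\Sigma|$ terminals, and $n=O(\Pi n_0)$. Hence $\log n=\Theta(g^2J^4)$, and $T$ and $\Pi$ are $(\log n)^{O(1)}$. The maximum degree is $4$, and property (i) holds by construction.

For (ii), call each splitting gadget a \emph{junction}, and likewise each other vertex of degree greater than $2$. Distinct junctions are at distance at least $L$, which exceeds $2\lceil\log n\rceil$ when $J$ is large. So a ball of radius $\lceil\log n\rceil$ meets at most one junction. A junction has $O(qg)$ vertices and $O(q)$ paths leaving it, which gives (ii).

\subsubsection{The hard non-edge.}
Choose a uniformly random terminal $\beta$, and let $b$ be its type. Draw a type $a$ from $P(b,\cdot)$, and choose a uniformly random terminal $\alpha$ of type $a$. Since $P$ is symmetric, $(\alpha,\beta)$ and $(\beta,\alpha)$ have the same distribution.

\begin{lemma}\label{lem:rare}
For every vertex $u$ and every value of $\beta$,
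\[
\Pr[\,\delta(u,\alpha)+2\le\delta(u,\beta)\mid\beta\,]\le(4T+2)/q .
\]
\end{lemma}

\begin{proof}
First let $z\in\Net_{a_1}$, and let $a'\ne a_1$ be a type. Among the paths from $z$ to $o_{a'}$ that cross exactly one bridge, the shortest has length
\[
\Lambda+f_z(a')+f_o(a_1)=\Lambda+f_z(a')\le22D .
\]
A path that crosses two bridges has length at least $32D$. Also $\delta(z,o_{a_1})\le D$. Therefore, for every type $a'$,
\begin{equation}\label{eq:dist}
\delta(z,o_{a'})\le\Lambda+f_z(a'),\qquad\text{with equality if }a'\ne a_1 .
\end{equation}

Now let $u\in G_1$. We define vertices $z_1,z_2$ and a set $E_u$ of at most two types.
\begin{itemize}
\item If $u\in\Net_{a_1}$, let $z_1=z_2=u$ and $E_u=\{a_1\}$.
\item Otherwise, if $u$ is in the fan of a port of $\Net_{a_1}$ of type $a_2$, let $z_1=z_2$ be that port and $E_u=\{a_1,a_2\}$.
\item Otherwise $u$ is inside a bridge for ports $z_1\in\Net_{a_1}$ and $z_2\in\Net_{a_2}$. Let $E_u=\{a_1,a_2\}$.
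\end{itemize}
Let $\psi=\min_{i=1,2}(\delta(u,z_i)+\Lambda+f_{z_i})$. Then $\df(\psi)\le4T/q$, and by~\eqref{eq:dist}, $\delta(u,o_{a'})\le\psi(a')$ for all $a'$.

We claim that equality holds for $a'\notin E_u$. Take a shortest path from $u$ to $o_{a'}$, and let $z$ be its first vertex in a copy of $\Net$. This copy is indexed by a type in $E_u$, so by~\eqref{eq:dist} the path has length $\delta(u,z)+\Lambda+f_z(a')$. If $z\in\{z_1,z_2\}$, the claim follows. If not, the path visits the fan of some $z_i$ and then crosses an entire bridge before reaching $z$. So $\delta(u,z)\ge\delta(u,z_i)+15D$. Its length is then at least $\delta(u,z_i)+\Lambda+13D>\psi(a')$, a contradiction.

All terminals are at the same distance from their own roots. So the event in the lemma implies that $a\in E_u$ or $\psi(a)+2\le\psi(b)$. These have probability at most $2/q$ and $4T/q$, respectively.

Finally, suppose $u\notin G_1$ hangs below $o_{a_1}$. If $a\ne a_1$, then every path from $u$ to $\alpha$ passes through $o_{a_1}$, so the event for $u$ implies the event for $o_{a_1}$. The case $a=a_1$ is already counted in $E_{o_{a_1}}$. The same bound therefore holds. \qed
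\end{proof}

Fix a pair $(u,v)$, and suppose that
\begin{equation}\label{eq:cover}
\delta(u,\alpha)+\delta(\beta,v)+2\le\delta(u,v).
\end{equation}
Then $u$ lies on the pendant path of $\alpha$, or $v$ lies on that of $\beta$. Indeed, let $d_u$ and $d_v$ be the distances from $u$ and $v$ to the core. If neither alternative holds, the left side of~\eqref{eq:cover} exceeds $d_u+d_v+2\Pi$, while the right side is at most $d_u+d_v+\Pi$.

The vertex $v$ lies on the pendant path of $\beta$ with probability at most $1/n_0$. Moreover, \eqref{eq:cover} and the triangle inequality imply $\delta(u,\alpha)+2\le\delta(u,\beta)$. By Lemma~\ref{lem:rare}, this alternative has probability at most $(4T+2)/(qn_0)$. The other alternative, and the other ordering of $\alpha$ and $\beta$, are symmetric.

Let $e=\{\alpha,\beta\}$, conditioned on $a\ne b$. This condition has probability at least $1/2$, and it makes $e$ a non-edge. Each pair certifies $e$ with probability $O(T/(qn_0))$. By Lemma~\ref{lem:yao}, verification requires
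\[
\Omega\Big(\frac{qn_0}{T}\Big)=\Omega\Big(\frac{2^Jn}{T\,\Pi}\Big)
\]
queries. This gives (iii) and completes the proof of Theorem~\ref{thm:lb}.

\end{document}
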